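# A Direct Proof of Constraint Nondegeneracy under the Aubin Property

Claude

*Autonomous unpublished manuscript*

**Abstract** Klatte and Kummer proved that, for a canonically perturbed program with $C^1$ data and a closed convex constraint set in finite dimensions, the Aubin property of the critical point map forces constraint nondegeneracy and uniqueness of the multiplier. We give a short proof under the same hypotheses. The decomposition that defines nondegeneracy is read off from one limit of difference quotients. Neither a dual reformulation nor remainder estimates nor generalized derivatives are needed.

**Keywords** Cone constrained optimization · Aubin property · Critical point map · Constraint nondegeneracy · Unique multipliers

**Mathematics Subject Classification** 90C31 · 49K40 · 49J53

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ be $C^1$ functions, and let $K\subset\mathbb R^m$ be closed and convex, but not necessarily a cone. This note concerns the family of programs

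$$P(p),\ p=(a,b):\qquad \min_x\ f(x)-\langle a,x\rangle\quad\text{subject to}\quad g(x)-b\in K. \tag{1}$$

With $N_K$ denoting the normal cone map of $K$, the *Karush-Kuhn-Tucker (KKT) system* of $P(p)$ reads

$$Df(x)+Dg(x)^*\lambda=a,\qquad \lambda\in N_K(g(x)-b). \tag{2}$$

Its solutions $(x,\lambda)$, the *critical points*, form the set $\Sigma(p)$. The *multipliers* belonging to $x$ form the set $\Lambda(x,p)=\{\lambda\mid (x,\lambda)\in\Sigma(p)\}$.

For $\bar z=(\bar x,\bar\lambda)\in\Sigma(0)$, the *Aubin property* of $\Sigma$ at $(0,\bar z)$ means that, for some open sets $U\ni0$, $V\ni\bar z$ and some $c>0$,

$$p,p'\in U,\ \ z\in\Sigma(p)\cap V\quad\Rightarrow\quad \exists\, z'\in\Sigma(p'):\ \|z'-z\|\le c\|p'-p\|. \tag{3}$$

The main theorem of Klatte and Kummer [7, Thm. 1] states that (3) implies constraint nondegeneracy of $\bar x$, and therefore $\Lambda(\bar x,0)=\{\bar\lambda\}$. Our aim is a simpler proof of this theorem.

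Which arguments are available? For polyhedral $K$ and $C^2$ data, the statement follows from the equivalence of metric and strong regularity due to Dontchev and Rockafellar [3]. Generalized Kojima systems are treated in [6, Thm. 7.1], and semidefinite programs by Fusek [4]. Ma and Sun [8] use degree theory to carry the equivalence of [3] over to $C^2$-cone reducible sets.

A second line of work rests on second-order generalized differentiation. In this way Mordukhovich and Sarabi [9, Thm. 8.2] derive nondegeneracy for composite problems with a convex piecewise linear outer function. Gfrerer and Outrata [5, Prop. 4.2, Thm. 3.1] admit any lower semicontinuous convex outer function, with $C^2$ data. They obtain a second-order qualification condition from the coderivative criterion for (3), and relate it to local uniqueness of multipliers through generalized Jacobians of the proximal map.

For $C^1$ data and arbitrary closed convex $K$, the only proof we know is that of [7]. We borrow its perturbation scheme: first move the multiplier into the normal cone by changing $a$, then vary $b$. In [7], $b$ moves along a vector which is to be proved zero, and a chain of estimates follows. Here $b$ moves in an *arbitrary* direction, and a limiting velocity of the perturbed solutions solves the linear system that defines nondegeneracy.

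Section 2 collects the definitions. Section 3 contains the theorem and its proof, which uses none of the results just cited. Section 4 compares the proof with the earlier ones.

## 2 Preliminaries

All spaces, including products, carry the Euclidean norm. We write $A^*$ for the adjoint of a linear map $A$, and $\operatorname{span}C$ and $C^\perp$ for the linear hull and the orthogonal complement of a set $C$. For $y\in K$, the *normal cone* and the *tangent cone* are

$$N_K(y)=\{v\mid\langle v,y'-y\rangle\le0\ \ \forall y'\in K\},\qquad T_K(y)=\{h\mid\langle v,h\rangle\le0\ \ \forall v\in N_K(y)\},$$

while $N_K(y)=\emptyset$ for $y\notin K$. Sums and positive multiples of normals at $y$ are again normals at $y$. The largest subspace contained in $T_K(y)$ is

$$\operatorname{lin}T_K(y)=T_K(y)\cap(-T_K(y))=N_K(y)^\perp .$$

As in [1,7], a point $\bar x$ with $g(\bar x)\in K$ is *nondegenerate* with respect to $g$ and $K$ if

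$$Dg(\bar x)\mathbb R^n+\operatorname{lin}T_K(g(\bar x))=\mathbb R^m. \tag{4}$$

In other words, for every $b\in\mathbb R^m$ there is some $\xi\in\mathbb R^n$ such that $Dg(\bar x)\xi-b$ is orthogonal to $N_K(g(\bar x))$.

## 3 Constraint nondegeneracy via difference quotients

**Theorem 1** (Klatte and Kummer [7, Thm. 1]). *Let $f,g$ be $C^1$ functions, let $K$ be closed and convex, and let $(\bar x,\bar\lambda)\in\Sigma(0)$. If $\Sigma$ has the Aubin property at $(0,(\bar x,\bar\lambda))$, then the nondegeneracy condition (4) holds and $\Lambda(\bar x,0)=\{\bar\lambda\}$.*

*Proof* Write $\bar y=g(\bar x)$, $A=Dg(\bar x)$ and $N=N_K(\bar y)$. Put $v_0=\bar\lambda$, choose $v_1,\dots,v_k\in N$ spanning $\operatorname{span}N$, and set

$$\mu=v_0+v_1+\dots+v_k\in N,\qquad a=A^*(\mu-\bar\lambda).$$

Then $(\bar x,\mu)\in\Sigma(a,0)$. Taking $v_1,\dots,v_k$ short enough, we have $(a,0)\in U$ and $(\bar x,\mu)\in V$.

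Let $b\in\mathbb R^m$ be arbitrary. For small $t>0$, property (3) provides

$$(x_t,\lambda_t)\in\Sigma(a,tb)\quad\text{with}\quad\|(x_t,\lambda_t)-(\bar x,\mu)\|\le ct\|b\|. \tag{5}$$

Thus $\lambda_t\to\mu$, and the bounded quotients $(x_t-\bar x)/t$ converge to some $\xi$ along a sequence $t\downarrow0$. Along this sequence, by differentiability of $g$ at $\bar x$, the points $y_t=g(x_t)-tb\in K$ satisfy

$$(y_t-\bar y)/t\ \to\ h:=A\xi-b.$$

Since $v_i\in N_K(\bar y)$ and $\lambda_t\in N_K(y_t)$, we have

$$\langle v_i,y_t-\bar y\rangle\le0\le\langle\lambda_t,y_t-\bar y\rangle\qquad(i=0,\dots,k). \tag{6}$$

Dividing by $t$ and passing to the limit gives $\langle v_i,h\rangle\le0\le\langle\mu,h\rangle$. So the numbers $\langle v_i,h\rangle$ are nonpositive and their sum is nonnegative. Hence they all vanish. This means $A\xi-b\in N^\perp$, which proves (4).

Finally, if $\lambda\in\Lambda(\bar x,0)$, then $A^*(\lambda-\bar\lambda)=0$ and $\lambda,\bar\lambda\in N$. So $\lambda-\bar\lambda$ is orthogonal to both summands in (4), and $\lambda=\bar\lambda$. □

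**Remark 1** (A sharp bound). By (5), $\|\xi\|\le c\|b\|$. For $b=u\in\operatorname{span}N$ we get $\|u\|^2=\langle u,A\xi\rangle\le c\|A^*u\|\,\|u\|$, and hence

$$\|u\|\le c\,\|Dg(\bar x)^*u\|\qquad\text{for all }u\in\operatorname{span}N_K(g(\bar x)).$$

Equality occurs for $n=m=1$, $f=0$, $g(x)=x/c$ and $K=\{0\}$, where $\Sigma(a,b)=\{(cb,ca)\}$.

**Remark 2** (Monotone multifunctions). Continuity of $Dg$ was not used, and $Df$ may be replaced by any function $F:\mathbb R^n\to\mathbb R^n$. One may also replace $N_K$ in (2) by a monotone multifunction $M$ with convex values, such as the subdifferential of a convex function. The Aubin property then implies

$$A\mathbb R^n+(M(\bar y)-\bar\lambda)^\perp=\mathbb R^m.$$

To see this, let $v_0=\bar\lambda,v_1,\dots,v_k\in M(\bar y)$ have the same affine hull as $M(\bar y)$. Take a convex combination $\mu=\sum_i\alpha_iv_i$ with all $\alpha_i>0$ and $\alpha_0$ near $1$, and construct $h=A\xi-b$ as before. In place of (6), monotonicity gives $\langle\lambda_t-v_i,y_t-\bar y\rangle\ge0$, so $\langle\mu-v_i,h\rangle\ge0$. The sum of these numbers with weights $\alpha_i$ is zero. Hence each is zero, and $h\perp M(\bar y)-\bar\lambda$.

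**Remark 3** (Both perturbations are needed). The Aubin property in only one of the parameters $a,b$ does not imply (4).

- For $n=m=1$, $f(x)=x^2/2$, $g=0$ and $K=\{0\}$, one has $\Sigma(a,0)=\{a\}\times\mathbb R$.
- For $n=1$, $f=0$, $g(x)=(x,x)$ and $K=\mathbb R^2_-$, one has $\Sigma(0,b)=\{(x,0)\mid x\le\min\{b_1,b_2\}\}$.

Both partial maps have the Aubin property at the origin, while $\bar x=0$ is degenerate in both cases.

## 4 Direct versus dual arguments

We keep the notation of Section 3. The proof in [7] has four steps.

1. Condition (4) is dualized, so that one has to show $u=0$ whenever $u\in\operatorname{span}N$ and $A^*u=0$.
2. The multiplier is moved to a point $\mu$ in the relative interior of $N$, and (3) supplies a critical point $(x,\lambda)$ for the right-hand side $\delta u$.
3. A further small parameter $\tau>0$ is chosen with $\mu-\tau u\in N$. Testing with this normal leads to
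$$\tau\delta\|u\|^2\le\langle\mu-\lambda,\bar y-g(x)\rangle+\tau\langle u,g(x)-\bar y\rangle+\delta\langle\mu-\lambda,u\rangle .$$
4. Each term on the right is shown to be $o(\delta)$. This uses the componentwise mean-value theorem, continuity of $Dg$, and the Lipschitz estimates for both $x$ and $\lambda$.

The proof in Section 3 retains only the scheme of step 2. The other three steps are replaced by the choice of a convergent subsequence and by (6), which is the definition of a normal vector written twice. Our $\mu$ also lies in the relative interior of $N$, but since it is an explicit sum, no fact about relative interiors is required. Of the multipliers $\lambda_t$, only convergence is used.

The sign argument has a classical background. The relation $h\in T_K(\bar y)\cap\mu^\perp$, obtained for every $b$, is the strict Robinson constraint qualification for the multiplier $\mu$. Under strict complementarity this qualification coincides with nondegeneracy, cf. [1, §4.6]. Ding, Sun and Zhang [2] showed that it is necessary for robust isolated calmness of $\Sigma$ at a local minimizer satisfying Robinson's constraint qualification, for $C^2$ data and $C^2$-cone reducible $K$.

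In comparison with [5,8,9], the proof needs no coderivative criterion, second-order calculus or degree theory. Apart from the definitions and linear algebra, its only tool is the Bolzano-Weierstrass theorem.
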